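# The SLLN for Stochastic Programs beyond Metrizable Decision Spaces

Claude

*Autonomous unpublished manuscript*

The epigraphical strong law of Artstein and Wets is extended from Polish decision spaces to a class containing all first countable spaces and all locally compact Hausdorff spaces. The samples are i.i.d. The cost is lower semicontinuous, has local integrable minorants, and satisfies a Borel condition on finite systems of inequalities. The sampled costs then epi-converge almost surely to the closure of the expected cost, provided that the expected cost has a separable epigraph and its closure has Lindelöf strict upper level sets. On a compact space the optimal values converge without these two provisos. Examples show the role of the assumptions, and the results are applied to recourse by decision rules.

## 1. Introduction

Let $P$ be a probability measure on a space $\Xi$, and let $f(x,\xi)$ be the cost of the decision $x$ in the scenario $\xi$. The stochastic program

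$$\underset{x\in X}{\text{minimize}}\quad (Ef)(x)=\int_\Xi f(x,\xi)\,P(d\xi) \tag{$*$}$$

is commonly replaced by

$$\underset{x\in X}{\text{minimize}}\quad F_n(x)=\frac1n\sum_{i=1}^n f(x,\xi_i), \tag{$**$}$$

where $\xi_1,\xi_2,\dots$ are independent with law $P$. Artstein and Wets [2, Theorem 2.3] proved that $F_n$ epi-converges to $Ef$ almost surely when $X$ is a complete separable metric space and $f$ is jointly measurable, lower semicontinuous in $x$, and locally bounded below by an integrable function.

We ask how far this law depends on the metric. The usual proofs approximate $f$ from below by countably many functions and apply the scalar law to each. They need countable neighborhood bases, which natural decision spaces may lack. An example is the compact space of decision rules of variation at most one, under pointwise convergence.

Our main result, Theorem 2.4, shows that compactness can take the place of countable neighborhood bases. Joint measurability is replaced by a condition on the solvability of finite systems $f(x,\xi_i)<q_i$. Convergence at all points outside a single null set requires two countability conditions on the expected cost. These are automatic in a separable metric space, and the theorem of [2] follows as a special case.

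The extension cannot be obtained from countably many scalar laws for single observations. Such a proof would also apply to stationary ergodic samples, and for those the theorem is false. The main new ingredient is an intersection theorem: under Borel hypotheses, if any finite number of independent copies of a random closed subset of a compact space intersect almost surely, then some point belongs to the random set almost surely.

Section 2 states the law and reduces it to an estimate near compact sets, which is proved in Section 3. Section 4 treats optimal values and minimizers. Section 5 tests the assumptions. It shows in particular that, under the continuum hypothesis, the two countability conditions are exact for nonnegative limits on sequential spaces of weight at most the continuum. Section 6 concerns decision rules.

## 2. A Law of Large Numbers on Topological Spaces

We list the assumptions, review the earlier results, and then state the law.

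Throughout, $\Xi$ is a standard Borel space, $P$ is a Borel probability measure on it, and the samples are i.i.d. unless stated otherwise. The space $X$ is a topological space. No separation axiom is imposed, and compact sets need not be Hausdorff.

**Assumption 2.1.** The function $f:X\times\Xi\to(-\infty,\infty]$ is lower semicontinuous in $x$ for every $\xi$, and Borel in $\xi$ for every $x$.

**Assumption 2.2.** Every point of $X$ has an open neighborhood $G$ and an integrable function $\alpha$ such that, for almost every $\xi$, $f(\cdot,\xi)\ge\alpha(\xi)$ on $G$.

The second assumption is that of [2]. It ensures that $Ef$ is well defined with values in $(-\infty,\infty]$.

For $N\subset X$ and $q\in\mathbb Q^k$ put

$$H(N,q)=\{(\xi_1,\dots,\xi_k):\ \text{some } x\in N \text{ satisfies } f(x,\xi_i)<q_i \text{ for all } i\le k\}. \tag{2.1}$$

Call $N$ *admissible* if all these sets are measurable for the completed product measures $P^k$, and *Borel admissible* if all of them are Borel. Countable sets are Borel admissible. If $N$ is admissible then $\inf_NF_k$ is measurable, because $\{\inf_NF_k<t\}$ is the union of the sets $H(N,q)$ with $q_1+\dots+q_k<kt$.

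A decreasing sequence of sets $N_j$ *shrinks to* $K$ if every $N_j$ contains $K$, and every open set containing $K$ contains some $N_j$.

**Assumption 2.3.** For every $x\in X$ and every neighborhood $U$ of $x$, there are a Borel admissible compact set $K\subset U$ and admissible neighborhoods $N_j$ of $x$ which shrink to $K$.

The topological part of this assumption, obtained by deleting the admissibility requirements, holds in the following cases.

- If $X$ is first countable, take $K=\{x\}$.
- If $X$ is locally compact Hausdorff, take $N_j=K$, a compact neighborhood of $x$.
- If $X$ is Čech-complete, write $X=\bigcap G_j$ with $G_j$ open in a compact Hausdorff space. Choose open sets $V_j\ni x$ there with $V_1\cap X\subset U$ and $\overline{V_{j+1}}\subset V_j\cap G_j$. Take $K=\bigcap\overline{V_j}$ and $N_j=V_j\cap X$.

The lower and upper epi-limits are

$$(\operatorname{li}F_n)(x)=\sup_{U}\liminf_{n}\inf_UF_n,\qquad(\operatorname{ls}F_n)(x)=\sup_{U}\limsup_{n}\inf_UF_n,$$

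where $U$ runs over the neighborhoods of $x$. Both are lower semicontinuous. The sequence *epi-converges* to $\varphi$ if both equal $\varphi$. In a first countable space this is the sequential notion used in [2]; see Dal Maso [7, Chapters 4, 6 and 8].

We write $\operatorname{cl}Ef$ for the largest lower semicontinuous minorant of $Ef$. Its epigraph is the closure of $\operatorname{epi}Ef$ in $X\times\mathbb R$. By Fatou's lemma, $Ef$ is sequentially lower semicontinuous. Hence $\operatorname{cl}Ef=Ef$ if $X$ is sequential, that is, if its sequentially closed sets are closed.

Epigraphical strong laws go back to King and Wets [15] and Attouch and Wets [3]. Hess [10] treated metric spaces which need not be complete. Korf and Wets [16] and Choirat, Hess and Seri [6] allowed stationary samples. Hess and Seri [11] and Feinberg, Kasyanov and Royset [9] considered more general approximation schemes. Tian and Royset [21] obtain a stronger mode of convergence for structured Lipschitz costs on $\mathbb R^d$. In all these works the decisions lie in a metric space.

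The closest nonmetrizable results known to us concern pointwise compact families of functions. If $f$ is bounded and *continuous* in $x$ on a separable compact space, the theory of Bourgain, Fremlin and Talagrand [5], [20] gives uniform convergence; see van Handel [22]. For semicontinuous costs uniform convergence can fail even on a convergent sequence [2, Example 4.1], and pointwise cluster points of the functions $f(x,\cdot)$ need not be measurable. Theorem 2.5 below can be viewed as a one-sided counterpart of that theory, with no separability assumption.

**Theorem 2.4.** *Let Assumptions 2.1–2.3 hold, and put $\varphi=\operatorname{cl}Ef$.*

(a) *For every $x\in X$, almost surely*
$$\varphi(x)\le(\operatorname{li}F_n)(x)\le(\operatorname{ls}F_n)(x)\le(Ef)(x).$$

(b) *If the set $\{\varphi>r\}$ is Lindelöf for every real $r$, then almost surely $\operatorname{li}F_n\ge\varphi$ on all of $X$.*

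(c) *If $\operatorname{epi}Ef$ is separable, then almost surely $\operatorname{ls}F_n\le\varphi$ on all of $X$.*

*Under the conditions of both* (b) *and* (c), *$F_n$ therefore epi-converges almost surely to $\varphi$. The limit is $Ef$ if $X$ is sequential.*

The substance lies in the next statement, which does not use Assumption 2.3. It is proved in Section 3.

**Theorem 2.5.** *Let $X$ be any topological space, and let Assumptions 2.1 and 2.2 hold. Let $K$ be a nonempty Borel admissible compact set, and let admissible sets $N_j$ shrink to $K$. Then $Ef$ attains its minimum on $K$. For every real $r<\min_KEf$ there is an index $j$ such that*

$$\liminf_{n}\ \inf_{N_j}F_n>r\quad\text{almost surely.}$$

**Proof of Theorem 2.4.** Suppose $\varphi(x)>r$. Apply Assumption 2.3 to the neighborhood $\{\varphi>r\}$ of $x$. The minimum of $Ef$ on the resulting set $K$ is attained, so it exceeds $r$. Let $W_{x,r}$ be the interior of the set $N_j$ supplied by Theorem 2.5. Then $x\in W_{x,r}$, and

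$$\text{almost surely,}\quad \operatorname{li}F_n>r\ \text{ on } W_{x,r}. \tag{2.2}$$

Taking all rational $r<\varphi(x)$ gives the first inequality in (a). The second is trivial. The third follows from $(\operatorname{ls}F_n)(x)\le\limsup F_n(x)$ and the scalar strong law.

If $\{\varphi>r\}$ is Lindelöf, countably many of the sets $W_{x,r}$ cover it. Hence

$$\text{almost surely,}\quad \operatorname{li}F_n>r\ \text{ on } \{\varphi>r\}. \tag{2.3}$$

Taking all rational $r$ proves (b).

For (c), let $D$ be a countable dense subset of $\operatorname{epi}Ef$. Almost surely $\lim F_n(x)=(Ef)(x)\le t$ for every $(x,t)\in D$. The closed set $\operatorname{epi}(\operatorname{ls}F_n)$ then contains $D$, and so it contains $\operatorname{epi}\varphi$. □

**Remark 2.6.** Theorem 2.4 contains [2, Theorem 2.3], although the latter allows any complete probability space. Under the hypotheses of [2], choose a countable base of nonempty open sets $U_j$, on each of which $f$ has an integrable minorant. The functions $s_j(\xi)=\inf_{U_j}f(\cdot,\xi)$ are measurable by the projection theorem, and their negative parts are integrable. By lower semicontinuity, for almost every $\xi$ and all $x$,

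$$f(x,\xi)=f'(x,s(\xi)),\qquad\text{where } f'(x,s)=\sup\{s_j:x\in U_j\},\quad s\in(-\infty,\infty]^{\mathbb N}.$$

Replace $f$ by $f'$, and $P$ by the law of $s(\xi)$. The function $f'$ is jointly Borel and satisfies Assumptions 2.1 and 2.2. For open $N$ the sets (2.1) are analytic, hence measurable. Thus Assumption 2.3 holds with $K=\{x\}$. The conditions in (b) and (c) hold because $X$ is separable and metric.

## 3. Almost Sure Intersections in Compact Spaces

We first prove the intersection theorem and then deduce Theorem 2.5. Two published results are used.

**(M)** (Mycielski [17], transferred from the unit interval by the isomorphism theorem for measures.) Let $\rho$ be a nonatomic probability measure on a standard Borel space $\Omega$. Let $R_l\subset\Omega^{k_l}$, $l=1,2,\dots$, be Borel sets of full product measure. Then there is a Borel set $S\subset\Omega$ of the cardinality of the continuum such that, for each $l$, every $k_l$-tuple of distinct points of $S$ lies in $R_l$.

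**(K)** (Kellerer [14], in the form given in [4, Proposition 2.1].) Call a probability measure on $\Xi^k$ a *coupling* if all its one-dimensional marginals equal $P$. If a Borel set $M\subset\Xi^k$ is null for every coupling, then there is a $P$-null set $L$ such that every point of $M$ has a coordinate in $L$.

Obtaining a contradiction from a non-Borel set produced by compactness is a familiar device in the theory of [5]. The use of (K) to pass from couplings to a single null set is taken from [4].

**Theorem 3.1.** *Let $C(\xi)$, $\xi\in\Xi$, be closed subsets of a compact space $K$. Suppose that the sets*

$$B_x=\{\xi:x\in C(\xi)\},\qquad I_k=\{(\xi_1,\dots,\xi_k):C(\xi_1)\cap\dots\cap C(\xi_k)\ne\emptyset\}$$

*are Borel for all $x\in K$ and $k\ge1$. If $P^k(I_k)=1$ for every $k$, then $P(B_x)=1$ for some $x\in K$.*

**Proof.** Call a list of $k$ points of $\Xi$ *compatible* if it lies in $I_k$. Compatibility does not depend on order or repetitions, and it passes to sublists. By compactness,

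$$\text{if all finite lists from } A\subset\Xi \text{ are compatible, then } A\subset B_x \text{ for some } x. \tag{3.1}$$

*Step 1: joining two dependent lists.* Let $(\Omega,\rho)$ be a standard Borel probability space, and let $a$ and $b$ be Borel maps from $\Omega$ into finite powers of $\Xi$. Suppose that for every $l$ the concatenated list

$$a(\omega_1),\dots,a(\omega_l),\ b(\omega_{l+1}),\dots,b(\omega_{2l}) \tag{3.2}$$

is compatible for $\rho^{2l}$-almost every $(\omega_1,\dots,\omega_{2l})$. We claim that the list $a(\omega),b(\omega)$ is compatible for $\rho$-almost every $\omega$.

Let $W$ be the Borel set on which it is not, and suppose $\rho(W)>0$. No point $\omega\in W$ has positive mass, since otherwise $(\omega,\omega)$ would violate the hypothesis for $l=1$. Apply (M) to the normalized restriction of $\rho$ to $W$. It gives a Borel set $S\subset W$ of the cardinality of the continuum such that (3.2) is compatible for all $l$ and all distinct $\omega_1,\dots,\omega_{2l}\in S$.

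Let $T$ be any subset of $S$. Let $A$ consist of the entries of $a(\omega)$ for $\omega\in T$ and the entries of $b(\omega)$ for $\omega\in S\setminus T$. A finite list from $A$ involves finitely many points of $T$ and finitely many points of $S\setminus T$. After adding further points of $S$, all its entries occur in a list (3.2) with distinct arguments, so it is compatible. By (3.1), $A\subset B_x$ for some $x$.

If $\omega\in T$, all entries of $a(\omega)$ lie in $B_x$. If $\omega\in S\setminus T$, all entries of $b(\omega)$ lie in $B_x$, and since $\omega\in W$, some entry of $a(\omega)$ does not. Therefore

$$T=\{\omega\in S:\ \text{all entries of } a(\omega) \text{ lie in } B_x\}.$$

Thus every subset of $S$ is Borel. This is impossible, since there are only continuum many Borel sets. The claim follows.

*Step 2: arbitrary couplings.* We prove by induction on $k$ that, for every coupling $\pi$ on $\Xi^k$ and every $p$, the $kp$ entries of $p$ independent draws from $\pi$ are almost surely compatible. For $k=1$ this is the hypothesis.

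Let $k\ge2$, and let $\pi'$ be the marginal of $\pi$ on the last $k-1$ coordinates. Take $\Omega=(\Xi^k)^p$ and $\rho=\pi^p$. Let $a(\omega)$ list the first coordinates of the $p$ draws, and let $b(\omega)$ list the remaining coordinates.

Under $\rho^{2l}$, the list (3.2) consists of $lp$ draws from $P$ and $lp$ draws from $\pi'$, all independent. The first coordinate of a draw from $\pi'$ has law $P$. Hence (3.2) has the law of a sublist of $2lp$ independent draws from $\pi'$. By the induction hypothesis it is almost surely compatible. Step 1 completes the induction.

*Step 3: a single null set.* By Step 2, the Borel set $\Xi^k\setminus I_k$ is null for every coupling. Apply (K) for each $k$, and let $L$ be the union of the resulting null sets. All finite lists from $\Xi\setminus L$ are compatible. By (3.1), $\Xi\setminus L\subset B_x$ for some $x$. □

To apply this theorem we convert small sample averages into inequalities for the individual observations. The function $g$ constructed below plays a role similar to that of the witnesses of instability in Talagrand [20]. The preliminary use of blocks is classical; compare Perlman [18].

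**Proof of Theorem 2.5.** *Step 1: reductions.* For real Borel functions $h_1,\dots,h_k$ on $\Xi$, the set of $(\xi_1,\dots,\xi_k)$ for which the system $f(x,\xi_i)<h_i(\xi_i)$, $i\le k$, has a solution in $N$ equals

$$\bigcup_{q\in\mathbb Q^k}\Big(H(N,q)\cap\{q_i<h_i(\xi_i)\text{ for all } i\le k\}\Big). \tag{3.3}$$

It is measurable if $N$ is admissible, and Borel if $N$ is Borel admissible. In particular, subtracting a real Borel function of $\xi$ from $f$ preserves both kinds of admissibility.

Finitely many of the neighborhoods in Assumption 2.2 cover $K$, and their union contains some $N_j$. Discard finitely many $N_j$, remove a Borel null set from $\Xi$, and subtract a common Borel integrable minorant. The scalar strong law applies to that minorant, so we may assume that $f\ge0$ on $N_1\times\Xi$. Fix a Polish topology generating the Borel sets of $\Xi$.

Put

$$V_{j,k}=\inf_{N_j}F_k,\qquad m=\sup_{j,k}\mathbb E V_{j,k}.$$

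Since $K\subset N_j$, we have $m\le\inf_KEf$. Divide the first $n$ observations into blocks of length $k$, drop the remainder, and minimize over $N_j$ separately in each block. This can only lower the total cost. The scalar strong law for the nonnegative block infima gives

$$\liminf_n\ \inf_{N_j}F_n\ge\mathbb EV_{j,k}\quad\text{almost surely.}$$

If $m=\infty$ the theorem follows. Otherwise it suffices to find $x\in K$ with $(Ef)(x)\le m$.

*Step 2: an exchangeable limit.* For each $n$, the variable $V_{n,n}$ is almost surely finite. Let $(y_1,\dots,y_n)$ be the first vector $q$, in a fixed enumeration of $\mathbb Q^n$, such that

$$(\xi_1,\dots,\xi_n)\in H(N_n,q),\qquad\frac1n\sum_{i=1}^nq_i<V_{n,n}+\frac1n.$$

This vector exists almost surely, is measurable, and has positive entries. Permute the $n$ pairs $(\xi_i,y_i)$ by an independent uniform random permutation. Extend them to an infinite sequence by further independent draws $\xi_i$, with $y_i=0$. Let $Q_n$ be the law of this sequence on $(\Xi\times[0,\infty])^{\mathbb N}$.

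Under $Q_n$ the $\xi_i$ are i.i.d. with law $P$, the first $n$ pairs are exchangeable, and $y_1$ has mean at most $m+1/n$. The laws $Q_n$ are tight, since their $\xi$-marginal is fixed and $[0,\infty]$ is compact. Let $Q$ be the weak limit of a subsequence. Under $Q$ all the pairs are exchangeable, the $\xi_i$ are i.i.d. with law $P$, and $y_1$ has mean at most $m$.

Fix $j$, $k$ and $q\in\mathbb Q^k$. Choose a Borel set $H'\subset H(N_j,q)$ of the same measure, and put

$$D_{j,q}=\{(\xi_1,\dots,\xi_k)\notin H',\ \ y_i<q_i\text{ for all } i\le k\}.$$

We show that $Q(D_{j,q})=0$. Given $\epsilon>0$, choose an open set $O\supset\Xi^k\setminus H'$ with $P^k(O\cap H')<\epsilon$. For $n\ge\max(j,k)$ we have $N_n\subset N_j$. So, $Q_n$-almost surely, the inequalities $y_i<q_i$, $i\le k$, imply $(\xi_1,\dots,\xi_k)\in H'$. The open set

$$\{(\xi_1,\dots,\xi_k)\in O,\ \ y_i<q_i\text{ for all } i\le k\}$$

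therefore has $Q_n$-measure less than $\epsilon$, and hence $Q$-measure at most $\epsilon$. It contains $D_{j,q}$, which is thus $Q$-null.

*Step 3: a threshold function.* By de Finetti's theorem [12], $Q$ is a mixture $\int\nu^{\mathbb N}\mu(d\nu)$ of i.i.d. laws. For $\mu$-almost every $\nu$, each of the countably many sets $D_{j,q}$ is $\nu^{\mathbb N}$-null. Also, for $\mu$-almost every $\nu$ the first marginal of $\nu$ is $P$, as one sees from the limiting frequencies of the $\xi_i$ on a countable generating algebra. Since $y_1$ has mean at most $m$, we can fix $\nu$ with both properties and with $\int y\,d\nu\le m$.

Disintegrate $\nu(d\xi,dy)=P(d\xi)\nu_\xi(dy)$, and define the Borel function

$$g(\xi)=\inf\{t\in\mathbb Q,\ t>0:\ \nu_\xi([0,t))>0\}.$$

Then $g(\xi)\le\int y\,\nu_\xi(dy)$, so $\int g\,dP\le m$. Reset $g$ to zero on the null set where it is infinite. The equality $\nu^{\mathbb N}(D_{j,q})=0$ reads

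$$\int_{\Xi^k\setminus H(N_j,q)}\ \prod_{i=1}^k\nu_{\xi_i}(\{y<q_i\})\ dP^k=0.$$

Outside a null set, the product is positive whenever $g(\xi_i)<q_i$ for all $i$. Consequently, for almost every $(\xi_1,\dots,\xi_k)$,

$$\text{for all } j \text{ and } l, \text{ some } x\in N_j \text{ satisfies } f(x,\xi_i)<g(\xi_i)+1/l \text{ for all } i\le k. \tag{3.4}$$

*Step 4: a single decision.* Put $C(\xi)=\{x\in K:f(x,\xi)\le g(\xi)\}$. These sets are closed in $K$, and the sets $B_x$ of Theorem 3.1 are Borel. By compactness and lower semicontinuity, $(\xi_1,\dots,\xi_k)\in I_k$ exactly when, for every $l$, the system $f(x,\xi_i)<g(\xi_i)+1/l$, $i\le k$, has a solution in $K$. By (3.3), $I_k$ is Borel.

Suppose $(\xi_1,\dots,\xi_k)\notin I_k$. Then the increasing open sets

$$O_l=\{x\in X:\ f(x,\xi_i)>g(\xi_i)+1/l\text{ for some } i\le k\}$$

cover $K$. One of them contains $K$, and hence contains some $N_j$. So (3.4) fails. It follows that $P^k(I_k)=1$.

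Theorem 3.1 now gives $x\in K$ with $f(x,\cdot)\le g$ almost everywhere. For this $x$ we have $(Ef)(x)\le m$. □

## 4. Consistency of Values and Minimizers

The countability conditions of Theorem 2.4 are not needed once the compact part of the decision has been optimized out. We show this first, and then turn to minimizers.

**Theorem 4.1.** *Let $X=Z\times Y$, where $Z$ is a separable metric space and $Y$ is any nonempty compact space, and let Assumptions 2.1 and 2.2 hold. Suppose that $\{z\}\times Y$ is Borel admissible for every $z$, and that $U\times Y$ is admissible for every $U$ in a countable base $\mathcal U$ of $Z$. Then the minima*

$$v_n(z)=\min_{y\in Y}F_n(z,y),\qquad v(z)=\min_{y\in Y}(Ef)(z,y)$$

*are attained, and almost surely $v_n$ epi-converges to $v$ on $Z$.*

**Proof.** Let $U_j\in\mathcal U$ be a decreasing neighborhood base at $z$. By the tube lemma, $U_j\times Y$ shrinks to $\{z\}\times Y$. The first minimum is attained by lower semicontinuity, and the second by Theorem 2.5.

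For every rational $r<v(z)$, that theorem gives $U\in\mathcal U$ containing $z$ such that $\liminf_n\inf_Uv_n>r$ almost surely. Only countably many pairs $(U,r)$ arise as $z$ varies. So almost surely $\operatorname{li}v_n\ge v$ on $Z$.

For each $(z,t)$ in a countable dense subset of $\operatorname{epi}v$, apply the scalar law at a point $(z,y)$ attaining $v(z)$. It gives $\limsup v_n(z)\le t$ almost surely. Since $\operatorname{epi}(\operatorname{ls}v_n)$ is closed, almost surely $\operatorname{ls}v_n\le v$ on $Z$. □

The first part of the following corollary extends [2, Theorem 3.3] to nonmetrizable spaces.

**Corollary 4.2.** *Let $X$ be compact and Borel admissible, let Assumptions 2.1 and 2.2 hold, and let $Ef\not\equiv\infty$.*

(a) *Almost surely $\min F_n\to\min Ef$. In particular, if $(Ef)(x^*)\le\min Ef+\epsilon$, then almost surely $\limsup\,(F_n(x^*)-\min F_n)\le\epsilon$.*

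(b) *Suppose also that Assumption 2.3 holds, that $Ef$ is lower semicontinuous, and that its minimizers form a $G_\delta$ set. Then almost surely every cluster point of every sequence $x_n$ with $F_n(x_n)-\min F_n\to0$ solves $(*)$.*

**Proof.** Part (a) is Theorem 4.1 with $Z$ a point, together with the scalar law at $x^*$.

For (b), put $r=\min Ef$. The set $\{Ef>r\}$ is an $F_\sigma$ subset of a compact space, so it is Lindelöf and (2.3) applies. By (a), $F_n(x_n)\to r$. Each neighborhood of a cluster point $x$ contains $x_n$ for infinitely many $n$, so $(\operatorname{li}F_n)(x)\le r$. By (2.3), $(Ef)(x)\le r$. □

## 5. The Role of the Assumptions

We examine in turn the two countability conditions, independence, admissibility, and the topological part of Assumption 2.3. In this section $\Xi$ is a unit interval with Lebesgue measure.

**Example 5.1.** Let $X$ be the one-point compactification of the set $\Xi^{\mathbb N}$ with the discrete topology. For a sequence $x$, let $f_1(x,\xi)$ be $0$ if $\xi$ is a term of $x$ and $1$ otherwise, and let $f_2(x,\xi)=1-f_1(x,\xi)$. Let both costs vanish at $\infty$.

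Assumptions 2.1–2.3 hold, because a neighborhood of $\infty$ is compact and has the same sets (2.1) as $\{\infty\}$. Consider the isolated point $x$ given by the sample itself. For $f_1$ we have $F_n(x)=0$ and $(Ef_1)(x)=1$. For $f_2$ we have $F_n(x)=1$ and $(Ef_2)(x)=0$.

Thus the conditions in Theorem 2.4(b) and (c) cannot be omitted. The cost $f_1$ shows the same for the $G_\delta$ condition in Corollary 4.2(b).

Under the continuum hypothesis, a well-ordering argument in the manner of Sierpiński gives a converse for each individual limit function.

**Proposition 5.2.** *Assume the continuum hypothesis. Let $X$ be a sequential space which has a base of cardinality at most the continuum and satisfies the topological part of Assumption 2.3. For a lower semicontinuous $\varphi:X\to[0,\infty]$, the following are equivalent.*

(i) *$F_n$ epi-converges almost surely to $\varphi$ for every cost with $Ef=\varphi$ satisfying Assumptions 2.1–2.3.*

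(ii) *The set $\operatorname{epi}\varphi$ is separable, and every set $\{\varphi>r\}$ is Lindelöf.*

**Proof.** Theorem 2.4 shows that (ii) implies (i). For the converse, identify $\Xi$ as a set with $\omega_1$.

The costs constructed below are monotone in the ordinal $\xi$, in the same direction for all $x$. So each set (2.1), or its complement, is upward closed in $\omega_1^k$. By Dickson's lemma for finite products of well-orders, an upward closed set is a finite union of sets $\prod_i[\gamma_i,\omega_1)$. These are products of co-countable sets, hence Borel. Thus every subset of $X$ is Borel admissible, and every $f(x,\cdot)$ is Borel. The costs will also be bounded below and lower semicontinuous, so all three assumptions will hold.

Suppose $\{\varphi>r\}$ is not Lindelöf. It then has a cover by open subsets $G_\beta$, $\beta<\omega_1$, with no countable subcover. Put $O_\xi=\bigcup_{\beta<\xi}G_\beta$. Let $f(\cdot,\xi)$ equal $\varphi$ on $O_\xi$ and $\min(\varphi,r)$ elsewhere. This function is lower semicontinuous. For each $x$ we have $f(x,\xi)=\varphi(x)$ for all but countably many $\xi$, so $Ef=\varphi$.

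Every sample is bounded by some $\gamma<\omega_1$. At a point $x\in\{\varphi>r\}\setminus O_\gamma$ we have $F_n(x)=r<\varphi(x)$ for all $n$. So (i) fails.

Suppose next that $\operatorname{epi}\varphi$ is not separable. Choose a dense subset $\{(x_\beta,t_\beta):\beta<\omega_1\}$ of it. Let $f(\cdot,\xi)$ be the function whose epigraph is the closure of $\bigcup_{\beta<\xi}\{x_\beta\}\times[t_\beta,\infty)$. Then $f\ge\varphi$.

If $\varphi(x)<\infty$, then for every $l$ the point $x$ lies in the closure of $\{x_\beta:t_\beta<\varphi(x)+1/l\}$. As $X$ is sequential, $x$ lies in the closure of a countable subset of that set. Hence $f(x,\xi)=\varphi(x)$ for all but countably many $\xi$, and $Ef=\varphi$.

For a sample bounded by $\gamma$ we have $\operatorname{li}F_n\ge f(\cdot,\gamma)$. The latter function has a separable epigraph, so it exceeds $\varphi$ somewhere. Again (i) fails. □

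**Example 5.3.** Let $\mathcal O$ be a partition of $\Xi=[0,1)$ into countable sets, and let $o(\xi)$ be the class of $\xi$. The cube $X=\{0,1\}^{\mathcal O}$ is compact Hausdorff, and it is separable by the Hewitt–Marczewski–Pondiczery theorem [8]. Let $e_o$ be its unit vectors. Put $f(x,\xi)=-1$ if $x=e_{o(\xi)}$, and $f(x,\xi)=0$ otherwise.

Assumptions 2.1 and 2.2 hold. Since $Ef\equiv0$, both countability conditions hold. Yet whenever the whole sample lies in one class $o$, we have $F_n(e_o)=-1$ for all $n$. We make two choices of $\mathcal O$.

(i) *Ergodicity cannot replace independence.* Following Adams and Nobel [1], let $\mathcal O$ consist of the orbits of an irrational rotation. Let $K$ be a nonempty cylinder. The set $H(K,q)$ is empty if some $q_i\le-1$, and is all of $\Xi^k$ if every $q_i>0$. Otherwise it requires the points $\xi_i$ with $q_i\le0$ to lie in one orbit $o$ with $e_o\in K$.

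The orbit relation is Borel, and $\{o:e_o\in K\}$ is finite or cofinite. So $K$ is Borel admissible, and Assumption 2.3 holds. Theorem 2.4 therefore applies to i.i.d. samples. Its conclusion fails along every path of the stationary ergodic sequence generated by the rotation.

(ii) *Joint measurability cannot replace admissibility.* List the compact subsets of $\Xi^{\mathbb N}$ of positive measure in a transfinite sequence of length the continuum. By (M), each contains continuum many sequences with pairwise disjoint ranges. We can therefore choose one sequence from each, recursively, so that all the chosen ranges are disjoint. Let $\mathcal O$ consist of these ranges and the remaining singletons. The samples lying in one class then have outer probability one, and the strong law fails.

Nevertheless, $f$ is measurable for the product of the Borel fields. Every set of unit vectors is Borel, since it becomes closed when $0$ is added. Enumerate each class as $o=\{u_1(o),u_2(o),\dots\}$, allowing repetitions. Then $\{f=-1\}$ is the union of the graphs of the Borel maps $e_o\mapsto u_i(o)$.

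**Example 5.4.** Some topological assumption is needed even when $X$ is countable. Let $X$ consist of the finite unions of open intervals with rational endpoints in $\Xi=(0,1)$, including $\emptyset$. Make every nonempty $A\in X$ an isolated point. Give $\emptyset$ the basic neighborhoods

$$U(T,\epsilon)=\{A\in X:\ A\cap T=\emptyset,\ P(A)<\epsilon\},\qquad T\subset\Xi\text{ finite},\ \epsilon>0.$$

The cost $f(A,\xi)=-1_A(\xi)$ and its expectation are continuous in $A$. Since $X$ is countable, all its subsets are Borel admissible and both countability conditions hold. However, for any sample of distinct points, $\inf_{U(T,\epsilon)}F_n\le-(n-|T|)/n$. Thus almost surely $(\operatorname{li}F_n)(\emptyset)=-1$, whereas $(Ef)(\emptyset)=0$.

We do not know whether admissibility of $K$ can replace Borel admissibility in Theorem 2.5. Related questions on pointwise compact sets of measurable functions depend on the axioms of set theory; see Shelah and Fremlin [19].

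## 6. Recourse by Decision Rules

We close by verifying the assumptions for two-stage programs in which the recourse is chosen from a prescribed class of rules.

Let $Z$ be a Polish space of first-stage decisions. Let $Y$ be a nonempty family of Borel maps $\Xi\to\mathbb R^d$ which is compact under pointwise convergence. On $X=Z\times Y$ consider

$$f((z,y),\xi)=c(z,y(\xi),\xi). \tag{6.1}$$

**Assumption 6.1.** The function $c:Z\times\mathbb R^d\times\Xi\to(-\infty,\infty]$ is Borel, lower semicontinuous in its first two arguments jointly, and bounded below by an integrable function of $\xi$. For every $k$ the set of interpolable data

$$T_k=\{(\xi_1,\dots,\xi_k,u_1,\dots,u_k):\ \text{some } y\in Y \text{ has } y(\xi_i)=u_i \text{ for all } i\le k\}$$

is Borel.

Infinite values of $c$ express constraints. In particular, the conditions on $c$ cover linear recourse with nonnegative costs.

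**Proposition 6.2.** *Under Assumption 6.1, the cost* (6.1) *satisfies Assumptions 2.1–2.3 and the hypotheses of Theorem 4.1. In particular, the sampled first-stage cost $\min_{y\in Y}F_n(\cdot,y)$ epi-converges almost surely to $\min_{y\in Y}(Ef)(\cdot,y)$.*

**Proof.** Assumptions 2.1 and 2.2 are immediate. Every point of $Y$ has a base of compact neighborhoods of the form

$$Y'=\{y\in Y:\ y(t_l)\in D_l,\ l\le p\},$$

with $t_l\in\Xi$ and $D_l$ closed balls. The case $p=0$ gives $Y$ itself.

For a Borel set $U\subset Z$, the set $H(U\times Y',q)$ is the projection to $\Xi^k$ of the Borel set of all $(\xi,z,u,w)$ satisfying

$$z\in U,\qquad(\xi,t,u,w)\in T_{k+p},\qquad w_l\in D_l\ \ (l\le p),\qquad c(z,u_i,\xi_i)<q_i\ \ (i\le k).$$

It is therefore analytic, and $U\times Y'$ is admissible.

If $U=\{z\}$, the section over each $\xi\in\Xi^k$ is $\sigma$-compact. Indeed, it is the intersection of a continuous image of $Y'$ with an $F_\sigma$ set. By the Arsenin–Kunugui theorem [13, Theorem 18.18], a Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection. So $\{z\}\times Y'$ is Borel admissible.

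Finally, if $U_j$ is the open ball of radius $1/j$ about $z$, then $U_j\times Y'$ shrinks to $\{z\}\times Y'$. □

No entropy, bracketing or separability condition is imposed on $Y$. The next example shows that the full conclusion of Theorem 2.4 applies to a familiar space which is not first countable.

**Example 6.3.** Let $\Xi=[0,1]$, and let $Y$ consist of all $y:[0,1]\to[0,1]$ of total variation at most one. This set is pointwise compact. It is separable, since its step functions with rational values and breakpoints are dense. It is not first countable, because the rules $\frac12 1_{\{t\}}$ together with $0$ form the one-point compactification of an uncountable discrete set.

Finite data with values in $[0,1]$ are interpolable exactly when equal arguments carry equal values and the variation of the sorted data is at most one. So the sets $T_k$ are Borel, and Proposition 6.2 applies to any $c$ as in Assumption 6.1.

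The members of $Y$ are of the first Baire class. By [5], in a pointwise compact set of such functions every point in the closure of a subset is the limit of a sequence from that subset. Dominated convergence then shows that the natural map $Y\to L^1(P)$ is continuous. Let $M$ be its image. By Fatou's lemma, $Ef$ defines a lower semicontinuous function on the metric space $Z\times M$.

It follows that $Ef$ is lower semicontinuous on $X$, and that each set $\{Ef>r\}$ is an $F_\sigma$ subset of the Lindelöf space $Z\times Y$. Thus Theorem 2.4(a) and (b) hold with $\varphi=Ef$. If $c$ is also bounded and continuous in its first two arguments, then $Ef$ is continuous on the separable space $X$, so its epigraph is separable. In that case $F_n$ epi-converges almost surely to $Ef$ on all of $Z\times Y$.
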